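# One-way Secret Key Agreement Against Active Adversaries: Efficient Protocols and the Cost of Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret key agreement from a publicly known source using one message, when Bob may accept a modified message with probability at most $\delta$. The protocol of Panja, Jiang and Safavi-Naini for this problem needs min-entropy rate above $1/2$ and exponential decoding time. We prove a robustness bound for arbitrary finite sources that has no entropy-rate requirement. For $n$ i.i.d. samples we give polynomial-time protocols with $\delta=2^{-nE}$ and any key rate below $H(X|Z)-H(X|Y)-E$, for every $E$ below an explicit threshold. The threshold is positive whenever $H(X|Z)>H(X|Y)$ and Eve cannot simulate Alice's variable. The protocols use fixed public hash functions, which are obtained by random sampling. We also prove a converse. It shows that the trade-off is optimal for degraded sources $X-Y-Z$ in which $X$ and $Y$ have no common part: below the threshold, each bit of $\log(1/\delta)$ costs asymptotically one bit of key.

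## I. Introduction

In the source model of Maurer [2] and Ahlswede and Csiszár [3], Alice, Bob and Eve observe correlated variables $\mathbf X,\mathbf Y,\mathbf Z$ whose joint distribution is public. In *one-way secret key agreement* (OW-SKA), Alice sends one public message, after which she and Bob should hold a common key that Eve cannot distinguish from random. When the source consists of $n$ independent samples and the key has $\ell$ bits, the *key rate* is $\ell/n$.

*Adversaries.* A passive Eve only reads the message, while an active Eve may replace it. A protocol has *robustness* $\delta$ if Bob accepts a replaced message with probability at most $\delta$. Maurer [4] and Maurer and Wolf [5] showed that an active adversary either makes interactive key agreement from an i.i.d. source impossible or leaves its capacity unchanged, depending on a simulatability condition. This concerns $\delta\to0$ and does not determine how much key a prescribed $\delta$ costs.

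*Constructions.* Capacity-achieving protocols are known for passive adversaries [6], [7]. Panja, Jiang and Safavi-Naini [1] made the protocol of [6] robust by using an algebraic message authentication code (MAC) as its reconciliation hash. For $n$-bit samples and a tag of $t\le n/2$ bits, their Theorems 1 and 2 give a key of about $\tilde H_\infty(\mathbf X|\mathbf Z)-t$ bits and
$$\delta\le 3(r+2)\,2^{\,n-t-\min\{\tilde H_\infty(\mathbf X|\mathbf Z),\ \tilde H^{\rm fuzz}_{\nu,\infty}(\mathbf X|\mathbf Z)\}}.\tag{1}$$
Here $r$ is a parameter of the MAC and $\tilde H^{\rm fuzz}_{\nu,\infty}$ is the fuzzy min-entropy. The bound is vacuous unless both entropies exceed $n/2$. The authors leave efficient decoding and achieving capacity as open problems.

### Our Work

1) *Arbitrary finite sources* (Theorem 1). If Bob searches a list of at most $2^\nu$ candidates, a suitable fixed hash function with $t\ge\nu$ output bits gives
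$$\delta=O\big(2^{\nu-t}+t\,2^{-\tilde H^{\rm fuzz}_{\nu,\infty}(\mathbf X|\mathbf Z)}+t^2\,2^{\,t-\tilde H_\infty(\mathbf X|\mathbf Z)}\big).$$
The sample length does not appear in this bound.

2) *Efficient protocols for i.i.d. sources* (Theorem 2). For $E$ below an explicit threshold $E_1$, every rate below $H(X|Z)-H(X|Y)-E$ is achievable in polynomial time with $\delta=2^{-nE}$. With preprocessing, the protocol approaches the passive one-way capacity of every source that Eve cannot simulate (Corollary 1). This answers both questions of [1], with hash functions that are sampled once and made public.

3) *Optimality* (Theorems 3 and 4). We prove an upper bound for all i.i.d. sources. For degraded sources without a common part, it shows that the optimal rate is exactly $I(X;Y|Z)-E$ for $0<E<E_1$. For some of these sources, including those in which $Z$ is independent of $(X,Y)$, we also show that the rate is zero for $E>E_1$.

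### A. Related work

The authentication method of [4], [5], developed further in [8], sets samples aside to authenticate the public discussion. It preserves capacity when $\log(1/\delta)=o(n)$, so the capacity value in Corollary 1 is to be expected from that work. At a positive exponent the method can cost far more than one key bit per bit of robustness (Section VI-C). The analysis of a variant of [1] is revised in [9].

Robust fuzzy extractors [10] must work for all sources of a given min-entropy, and then an entropy rate above $1/2$ is necessary [11]. That lower bound does not apply when the distribution is known. With a public random string, lower entropy rates have been reached for additive errors [12] and for structured sources [13]. Fuzzy min-entropy was introduced for passive security in [14]. Exponents of keyless authentication over noisy channels, and their relation to simulatability, are studied in [15].

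We use several earlier ideas. Checking a hash of the recovered secret appears in [16], in the random oracle model. Fixing a hash function of bounded independence that works against a limited family of distributions or attacks comes from [17], [18]. The efficient decoder uses Forney's concatenation [19]. The converse builds on the hypothesis-testing approach to authentication [20] and to key agreement [21].

**Organization.** Section II contains definitions and tools. Section III describes the protocol, and Section IV proves its robustness. Section V makes it efficient, Section VI proves optimality, and Section VII concludes.

## II. Preliminaries

All alphabets are finite and logarithms are to base 2. We write $\Delta$ for statistical distance, $D$ for relative entropy, $U_\ell$ for a uniform $\ell$-bit string, and $\|\xi\|_m=(\mathbb E|\xi|^m)^{1/m}$. Average min-entropy is given by $2^{-\tilde H_\infty(\mathbf X|V)}=\sum_v\max_{\mathbf x}P(\mathbf x,v)$. A source is *i.i.d.* if it consists of $n$ independent copies of a fixed triple $(X,Y,Z)$.

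A random function is *$j$-wise independent* if its values at any $j$ distinct points are independent and uniform. A random polynomial of degree less than $j$ over a binary field, with truncated output, is an example.

Fix a set $\mathcal A$ of values of $\mathbf X$ and a set $\Gamma$ of pairs $(\mathbf x,\mathbf y)$, which we call *compatible*. For a random variable $V$ and an integer $M\geq1$, put
$$F_v=\max_{\mathbf x'}\Pr[V=v,\ (\mathbf x',\mathbf Y)\in\Gamma],\qquad G_v=\max_{|\mathcal L|\le M}\Pr[V=v,\ \mathbf X\in\mathcal L\cap\mathcal A],$$
and let $F(V)=\sum_vF_v$ and $G_M(V)=\sum_vG_v$. Thus $F$ is the probability of guessing a value compatible with $\mathbf Y$, and $G_M$ is the probability of finding $\mathbf X\in\mathcal A$ in $M$ guesses. For $\Gamma=\{(\mathbf x,\mathbf y):P(\mathbf x|\mathbf y)\ge2^{-\nu}\}$, the quantity $-\log F(\mathbf Z)$ is the fuzzy min-entropy in (1).

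Given $v$, call the $M$ most likely elements of $\mathcal A$ *heavy* and its other elements *light*. The heavy elements have total mass $G_v$, and every light $\mathbf x$ has $P(\mathbf x,v)\le G_v/M$.

**Lemma 1.** We have $G_M(V)\le M2^{-\tilde H_\infty(\mathbf X|V)}$. If $T$ takes at most $N$ values for each value of $V$, then
$$F(V)\le F(V,T)\le NF(V),\qquad G_M(V,T)\le G_{MN}(V).$$

*Proof.* The first claim is a union bound. For the second, $F_{v,\tau}\le F_v\le\sum_{\tau'} F_{v,\tau'}$ for every value $\tau$ of $T$. For the last, merge the $N$ lists. ∎

**Lemma 2.** Let $h$ be $2m$-wise independent with values in $\{0,1\}^t$, let $q=2^{-t}$, and fix $\tau,\tau'\in\{0,1\}^t$.

(i) If the weights $w(x)\ge0$ have sum at most $w_{\rm tot}$ and maximum at most $w_{\max}$, then
$$\Big\|\sum_xw(x)\mathbf 1[h(x)=\tau]\Big\|_m\le qw_{\rm tot}+mw_{\max}.$$

(ii) Let $w(x,x')\ge0$ be a matrix whose total, row sums, column sums and entries are at most $w_{\rm tot},w_{\rm row},w_{\rm col}$ and $w_{\max}$. Suppose that $\tau\ne\tau'$, or that no $x$ indexes both a nonzero row and a nonzero column. Then
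$$\Big\|\sum_{x,x'}w(x,x')\mathbf 1[h(x)=\tau,\ h(x')=\tau']\Big\|_m\le q^2w_{\rm tot}+mq(w_{\rm row}+w_{\rm col})+m^2w_{\max}.$$

*Proof.* For (ii), expand the $m$th power as a sum over $(x_1,x'_1),\dots,(x_m,x'_m)$. By hypothesis, a term vanishes if some $x_i$ equals some $x'_j$. Every other term has expectation $q^{a+a'}\prod_jw(x_j,x'_j)$, where $a$ and $a'$ count the distinct $x_j$ and the distinct $x'_j$. So the $j$th pair contributes its weight, times a factor $q$ for each coordinate that is new in its position.

Fix the first $j-1$ pairs and sum this contribution over the $j$th pair. Pairs with two new coordinates give at most $q^2w_{\rm tot}$. Pairs with one new coordinate give at most $mq(w_{\rm row}+w_{\rm col})$, and pairs with none give at most $m^2w_{\max}$. Summing successively over $j=m,\dots,1$ proves (ii). In (i), the same argument gives $qw_{\rm tot}$ for a new point and $mw_{\max}$ for a repeated one. ∎

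We combine Lemma 2 with the following inequality for nonnegative random variables:
$$\mathbb E\max_{i\le N}\xi_i\le\Big(\sum_i\mathbb E\xi_i^m\Big)^{1/m}\le N^{1/m}\max_i\|\xi_i\|_m.\tag{2}$$

The *support graph* of a pair $(A,B)$ is the bipartite graph that joins $a$ to $b$ when $P(a,b)>0$. Values of probability zero are omitted.

**Lemma 3** (Ahlswede and Gács [22]). If the support graph of $(A,B)$ is connected, there is $p\in(1,2)$ such that $\|\mathbb E[f(A)|B]\|_2\le\|f(A)\|_p$ for all $f\ge0$. If this inequality holds with the same $p$ for each of several independent pairs, it holds for their product.

### A. One-way secret key agreement

We use the security notions of [1].

**Definition 1.** In a OW-SKA protocol, Alice computes from $\mathbf X$, possibly with private randomness, a key $K\in\{0,1\}^\ell$ and a message $C$. On receiving $c$, Bob outputs $B(\mathbf Y,c)\in\{0,1\}^\ell\cup\{\perp\}$. The protocol has parameters $(\epsilon,\sigma,\delta)$ if the following hold.

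(i) *Reliability:* $\Pr[B(\mathbf Y,C)\ne K]\le\epsilon$.

(ii) *Secrecy:* $\Delta(K,C,\mathbf Z;\,U_\ell,C,\mathbf Z)\le\sigma$.

(iii) *Robustness:* $\Pr[C'\ne C,\ B(\mathbf Y,C')\ne\perp]\le\delta$ for every $C'$ that Eve computes from $(\mathbf Z,C)$.

Eve is computationally unbounded and knows every function used by the protocol.

**Definition 2.** For an i.i.d. source and $E>0$, let $R_a(E)$ be the supremum of $\liminf\ell/n$ over sequences of protocols with $\epsilon,\sigma\to0$ and $\delta\le2^{-nE}$ for all large $n$. Let $R_p$ be the same supremum without the robustness requirement.

By [3], $R_p=\max\,[I(T;Y|U)-I(T;Z|U)]$, where the maximum is over Markov chains $U-T-X-(Y,Z)$.

For a channel $W$ from $Z$ to the alphabet $\mathcal X$ of $X$, write $P^W(x,y)=\sum_zP(y,z)W(x|z)$. Following [4], $X$ is *simulatable* if $P^W=P_{XY}$ for some $W$.

## III. Design and analysis of a robust OW-SKA protocol

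### A. The protocol

Besides $\mathcal A$ and $\Gamma$, the protocol uses a *sketch* function $s$ with values in a set $\mathcal S$, and candidate lists
$$\mathcal R(\mathbf y,s')\subseteq\{\mathbf x':s(\mathbf x')=s',\ (\mathbf x',\mathbf y)\in\Gamma\}$$
of size at most $L\le2^t$.

**Construction 1.** Draw a $2m$-wise independent function $h$ with $t$ output bits. Independently, draw a pairwise independent function $h'$ with $\ell$ output bits. Both are then fixed and public.

*Alice$(\mathbf x)$:*
1. Output the key $h'(\mathbf x)$.
2. Send $(s(\mathbf x),h(\mathbf x))$ if $\mathbf x\in\mathcal A$, and send $\perp$ otherwise.

*Bob$(\mathbf y,c)$:*
1. If $c$ is not a pair $(s',\tau')\in\mathcal S\times\{0,1\}^t$, output $\perp$.
2. If exactly one $\mathbf x'\in\mathcal R(\mathbf y,s')$ has $h(\mathbf x')=\tau'$, output $h'(\mathbf x')$. Otherwise output $\perp$.

Let $S=s(\mathbf X)$ when $\mathbf X\in\mathcal A$, and let $S=\perp$ otherwise. Then $V=(\mathbf Z,S)$ is Eve's view apart from the tag.

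### B. Relation with [1]

With a constant sketch, Bob performs the list search of [1], [6]. In [1], however, Alice sends the hash seeds, and the hash must authenticate them. Here $h$ is part of the protocol description, so Eve cannot alter it. Since the distribution is known, it suffices for $h$ to be good for that one distribution. The sketch is needed only for efficient decoding.

### C. Security against passive adversaries

The secrecy part of the next lemma is the usual smoothed leftover hash lemma.

**Lemma 4.** (i) Bob's output differs from $K$ only if $\mathbf X\notin\mathcal A$, or $\mathbf X\notin\mathcal R(\mathbf Y,s(\mathbf X))$, or another element of that list has tag $h(\mathbf X)$. Averaged over $h$, the last event has probability at most $L2^{-t}$.

(ii) Suppose that $C$ takes at most $N$ values for each value of $\mathbf Z$. For every $\mu$,
$$\sigma\le\Pr[P(\mathbf X|\mathbf Z)>2^{-\mu}]+\zeta,$$
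where $\zeta\ge0$ and $\mathbb E_{h'}\zeta\le\frac12\sqrt{N2^{\ell-\mu}}$.

*Proof.* Part (i) follows from pairwise independence. For (ii), let $P'$ be the restriction of $P_{\mathbf{XZ}}$ to the pairs with $P(\mathbf x|\mathbf z)\le2^{-\mu}$. The omitted part adds at most its mass to $\sigma$.

Fix $(\mathbf z,c)$ and consider the vector of $P'$-masses of the $2^\ell$ keys. Its expected squared Euclidean distance from the constant vector with the same total is at most
$$\sum_{\mathbf x\text{ with message }c}P'(\mathbf x,\mathbf z)^2\le2^{-\mu}P(\mathbf z)P(\mathbf z,c).$$
Its expected contribution to the statistical distance is therefore at most $\frac12\sqrt{2^{\ell-\mu}P(\mathbf z)P(\mathbf z,c)}$. Sum over $c$ using Cauchy–Schwarz, and then over $\mathbf z$. ∎

## IV. Robustness of Construction 1

### A. Robustness analysis

**Lemma 5.** Let $\delta(h)$ be the success probability of the best attack for a given $h$. Then
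$$\mathbb E_h\,\delta(h)\le(|\mathcal S|2^t)^{1/m}\big(L2^{-t}+mF(V)+3m^2G_{2^t}(V)\big).$$

*Proof.* Put $q=2^{-t}$, $M=2^t$ and $\Theta=(|\mathcal S|2^t)^{1/m}$. Deterministic attacks are optimal, so we bound the contribution of each value $v=(\mathbf z,s_0)$ of $V$ separately.

**Case 1: $s_0\ne\perp$.** The heavy values of $\mathbf X$ contribute at most $G_v$. For $s'\in\mathcal S$ and light $\mathbf x$, define
$$w_{s'}(\mathbf x,\mathbf x')=\Pr[V=v,\ \mathbf X=\mathbf x,\ \mathbf x'\in\mathcal R(\mathbf Y,s')],$$
and let the other rows be zero. This matrix does not depend on $h$. Its total is at most $LP(v)$ and its entries are at most $qG_v$. Its row sums are at most $LqG_v\le G_v$. Its column sums are at most $F_v$, because every listed $\mathbf x'$ is compatible with $\mathbf Y$.

Suppose that Eve sees the tag $\tau$ and sends $(s',\tau')\ne(s_0,\tau)$. The probability that $V=v$, $\mathbf X$ is light, $h(\mathbf X)=\tau$ and Bob accepts is at most
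$$\Phi_{\tau,s',\tau'}=\sum_{\mathbf x,\mathbf x'}w_{s'}(\mathbf x,\mathbf x')\,\mathbf 1[h(\mathbf x)=\tau,\ h(\mathbf x')=\tau'].$$
Nonzero rows have sketch $s_0$, and nonzero columns have sketch $s'$. So either $\tau'\ne\tau$ or these two index sets are disjoint, and Lemma 2(ii) gives
$$\|\Phi_{\tau,s',\tau'}\|_m\le q\big(qLP(v)+mF_v+(m+m^2)G_v\big).$$
Apply (2) to Eve's choice of $(s',\tau')$, sum over the $2^t$ values of $\tau$, and add the heavy part. The expected contribution of $v$ is at most
$$\Theta\big(qLP(v)+mF_v+3m^2G_v\big).$$

**Case 2: $s_0=\perp$.** Eve sees no tag. Apply Lemma 2(i) with the weights $\Pr[V=v,\ \mathbf x'\in\mathcal R(\mathbf Y,s')]$, and then (2). The expected contribution is at most $\Theta(qLP(v)+mF_v)$.

Summing over $v$ completes the proof. ∎

**Theorem 1** (arbitrary sources). Consider any finite source. Let $\Gamma$ be a relation in which each $\mathbf y$ is compatible with at most $2^\nu$ values, and let $\mathcal A$ be the set of values compatible with some $\mathbf y$. For all integers $t\ge\max\{\nu,1\}$ and $\ell\ge1$ and every real $\mu$, there is a protocol with an $\ell$-bit key and
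$$\begin{aligned}
\epsilon&\le\Pr[(\mathbf X,\mathbf Y)\notin\Gamma]+4\cdot2^{\nu-t},\\
\sigma&\le\Pr[P(\mathbf X|\mathbf Z)>2^{-\mu}]+2\sqrt{2^{\ell+t+1-\mu}},\\
\delta&\le8\big(2^{\nu-t}+2tF(\mathbf Z)+3t^2G_{2^t}(\mathbf Z)\big).
\end{aligned}$$

*Proof.* Use Construction 1 with a constant sketch and $m=t$, and let the list consist of all values compatible with $\mathbf y$. Since $S$ takes at most two values and is constant on $\mathcal A$, we have $F(V)\le2F(\mathbf Z)$ and $G_{2^t}(V)=G_{2^t}(\mathbf Z)$. The message takes at most $2^{t+1}$ values.

Lemmas 4 and 5 bound the means of three nonnegative quantities: the collision probability, $\zeta$ and $\delta(h)$. By Markov's inequality, some choice of $(h,h')$ makes each at most four times its mean. ∎

### B. Comparison with the bound of [1]

Take $\Gamma=\{P(\mathbf x|\mathbf y)\ge2^{-\nu}\}$ and $t=\lceil\nu+\log(24/\delta)\rceil$. By Theorem 1 and Lemma 1, robustness $\delta$ holds as soon as
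$$\tilde H^{\rm fuzz}_{\nu,\infty}(\mathbf X|\mathbf Z)\ge\log(48t/\delta),\qquad \tilde H_\infty(\mathbf X|\mathbf Z)\ge t+\log(72t^2/\delta).$$
So the fuzzy min-entropy need only slightly exceed $\log(1/\delta)$, whereas (1) requires more than $n/2+\log(1/\delta)$. The proof in [1] also assumes that Eve attacks by guessing the MAC key. Lemma 5 covers every attack.

## V. An efficient protocol for i.i.d. sources

To allow preprocessing, let $U=u(X)$ be a function of $X$ that is also determined by $Z$. A constant $U$ is always allowed. Put $H_0=H(X|Y,U)$ and $R_0=H(X|Z)-H_0$, and define
$$E_{\rm sim}=\min_WD(P_{XY}\|P^W),$$
$$E_{\rm guess}=\min_{Q_{XZ}:\,Q_X=P_X}\max\Big\{D(Q\|P_{XZ}),\ \tfrac12\big(D(Q\|P_{XZ})+H_Q(X|Z)-H_0\big)\Big\},$$
$$E_1=\min\{E_{\rm sim},E_{\rm guess}\}.$$
Both minima are attained. Hence $E_1>0$ exactly when $X$ is not simulatable and $R_0>0$. In that case the choice $Q=P_{XZ}$ gives $E_1\le R_0/2$.

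### A. Two guessing bounds

For $\xi>0$, let $\Gamma_n$ be the set of pairs of length $n$ whose joint type is within $\ell_1$-distance $\xi$ of $P_{XY}$. Let $\mathcal A_n$ be the set of sequences whose type is within $\xi$ of $P_X$.

**Lemma 6.** Let $0<E<E_1$. There is $\xi>0$ such that, for all large $n$ and with $\Gamma=\Gamma_n$ and $\mathcal A=\mathcal A_n$,
$$F(\mathbf Z)\le2^{-nE},\qquad G_M(\mathbf Z)\le2^{-nE}\quad\text{for all }M\le2^{n(H_0+E)}.$$

*Proof.* Fix a guessing rule $\mathbf x'(\mathbf z)$ and a joint type $Q$ of $(\mathbf x',\mathbf y,\mathbf z)$. At most $2^{n(H_Q(Z)+H_Q(Y|X',Z))}$ pairs $(\mathbf y,\mathbf z)$ give this type. Each has probability $2^{-n(H_Q(Y,Z)+D(Q_{YZ}\|P_{YZ}))}$. So the type has probability at most $2^{-n\alpha(Q)}$, where
$$\alpha(Q)=D(Q_{YZ}\|P_{YZ})+I_Q(X';Y|Z)=D(Q\|P_{YZ}Q_{X'|Z}).$$
If $Q_{X'Y}=P_{XY}$, data processing gives $\alpha(Q)\ge E_{\rm sim}>E$.

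Next fix lists $\mathcal L_{\mathbf z}$ of size at most $M$ and a joint type $Q$ of $(\mathbf x,\mathbf z)$. At most $M2^{nH_Q(Z)}$ pairs of this type have $\mathbf x\in\mathcal L_{\mathbf z}$. Their total probability is therefore at most $2^{-n\alpha'(Q)}$, where
$$\alpha'(Q)=\max\{D(Q\|P_{XZ}),\ D(Q\|P_{XZ})+H_Q(X|Z)-H_0-E\}.$$
If $Q_X=P_X$, then $\alpha'(Q)>E$, because $E<E_{\rm guess}$.

The functions $\alpha$ and $\alpha'$ are lower semicontinuous. By compactness, both stay above a constant larger than $E$ when the marginal constraints are relaxed by a small enough $\xi$. There are only polynomially many types, so the claims follow. ∎

Lemma 1 allows an $a$-bit sketch to increase $F$ by a factor $2^a$. A random sketch does much better, as long as it leaves $\mathbf X$ hard to guess.

**Lemma 7.** Let $\mathbf X$ take values in a set of size at most $2^m$, where $m$ is a positive integer. Let $\phi$ be a uniformly random function to $\{0,1\}^a$. Define $\bar\phi=\phi$ on $\mathcal A$ and $\bar\phi=\perp$ elsewhere. Then
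$$\mathbb E_\phi F(\mathbf Z,\bar\phi(\mathbf X))\le3F(\mathbf Z)+(2m+1)G_{2^a}(\mathbf Z).$$

*Proof.* Fix $\mathbf z$ and take $M=2^a$. The value $\perp$ contributes at most $F_{\mathbf z}$, and the heavy elements contribute at most $G_{\mathbf z}$.

For a guess $\mathbf x'$, give each light $\mathbf x$ the weight $\Pr[\mathbf Z=\mathbf z,\ \mathbf X=\mathbf x,\ (\mathbf x',\mathbf Y)\in\Gamma]$. These weights sum to at most $F_{\mathbf z}$, and each is at most $2^{-a}G_{\mathbf z}$. Fix a hash value $\tau$. By Lemma 2(i) and (2), the expected maximum over $\mathbf x'$ of the weight of $\phi^{-1}(\tau)$ is at most $2\cdot2^{-a}(F_{\mathbf z}+mG_{\mathbf z})$. Now sum over $\tau$ and $\mathbf z$. ∎

### B. Polynomial-time decoding

We use the following standard property of concatenated codes [19], [23]. For every $\eta'>0$ there is $\rho>0$ such that, for every large length $n'$, some binary linear code with at most $\eta'n'$ parity checks can be constructed, and decoded from $\rho n'$ errors, in polynomial time. By linear algebra, an error pattern of that weight can then be recovered from its syndrome.

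**Theorem 2** (efficient protocol). Fix an i.i.d. source, a function $U$ as above, and constants $0<E<E_1$ and $0<R<R_0-E$. For all large $n$ there is a protocol with
$$\ell\ge nR,\qquad\delta\le2^{-nE},\qquad\epsilon,\sigma\le2^{-\Omega(n)}.$$
Alice and Bob run in deterministic polynomial time, given a fixed public string of $O(n)$ bits. All but a $2^{-\Omega(n)}$ fraction of the strings give these guarantees.

*Proof.* Choose $E'\in(E,E_1)$ and $\eta>0$ with $E+9\eta\le E'$ and $R<R_0-E-11\eta$. Take $\xi$ from Lemma 6 applied to $E'$. Write each symbol of $\mathcal X$ with $\beta=\lceil\log|\mathcal X|\rceil$ bits. Take a code of length $n\beta$ with at most $\eta n$ checks that corrects $\rho n\beta$ errors. Decrease $\rho$ if necessary so that $\rho<1$ and $\rho E'\le\eta$.

*Inner sketch.* Consider a block of $b\ge1/\eta$ samples, with the sets $\Gamma_b$ and $\mathcal A_b$. Put $a=\lceil b(H_0+2\eta)\rceil\le b(H_0+3\eta)$, and draw $\phi$ as in Lemma 7. The inner decoder receives $\mathbf y$, $\mathbf u$ and $\bar\phi(\mathbf x)$. It looks for a unique matching block among the at most $2^{b(H_0+\eta)}$ blocks $\mathbf x'$ with $P(\mathbf x'|\mathbf y,\mathbf u)\ge2^{-b(H_0+\eta)}$. If there is none, it returns a default block.

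Call a block *bad* if this decoder errs or $(\mathbf x,\mathbf y)\notin\Gamma_b$. By the law of large numbers and a union bound on collisions, the probability of a bad block, averaged over $\phi$, tends to zero as $b\to\infty$. By Lemmas 6 and 7, the quantity $f=F(\mathbf Z,\bar\phi(\mathbf X))$ for one block has mean $O(b)2^{-bE'}$. Markov's inequality therefore gives a constant $b$ and a function $\phi$ with
$$\Pr[\text{bad}]\le\rho/2,\qquad f\le2^{-b(E'-\eta)}.$$
Fix them. We may assume that $n=Nb$, since the bounds below leave room to discard fewer than $b$ samples.

*Outer sketch.* Let $\mathcal A=\mathcal A_n$. Let $\Gamma$ contain the pairs for which at least $(1-\rho)N$ blocks lie in $\Gamma_b$. The sketch $s(\mathbf x)$ consists of $u$ applied to every symbol, $\bar\phi$ applied to every block, and the syndrome of $\mathbf x$.

Given $s'$, Bob decodes each block and uses the syndrome to correct the result to a sequence $\mathbf x'$. His list is $\{\mathbf x'\}$ if this succeeds, $s(\mathbf x')=s'$ and $(\mathbf x',\mathbf y)\in\Gamma$. Otherwise it is empty. Thus $L=1$.

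Apply Construction 1 with
$$t=\lceil n(E+3\eta)\rceil,\qquad\ell=\lfloor n(R_0-E-11\eta)\rfloor.$$
Since $|\mathcal S|2^t=2^{O(n)}$, there is a constant $m$ with $(|\mathcal S|2^t)^{1/m}\le2^{\eta n}$. Let $h$ and $h'$ be truncated random polynomials of degrees less than $2m$ and $2$, over a binary field with $O(n)$-bit elements. Their coefficients form the public string. All steps take polynomial time.

*Reliability.* If $\mathbf X\in\mathcal A_n$ and at most $\rho N$ blocks are bad, Bob's list is $\{\mathbf X\}$. The blocks are independent, so Hoeffding's inequality gives $\epsilon\le2^{-\Omega(n)}$ for every $h$ and $h'$.

*Robustness.* First let Eve see only $\mathbf Z$ and the $N$ values of $\bar\phi$. Given this view, Bob's blocks are independent. Let $f_j$ be the largest conditional probability that a guess for block $j$ is compatible with Bob's $j$th block. The $f_j$ are independent with mean $f$.

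A guess compatible with $\mathbf Y$ must succeed on some set of at least $(1-\rho)N$ blocks. A union bound over these sets shows that $F$ for this view is at most $2^Nf^{(1-\rho)N}$. The values of $u$ are determined by $\mathbf Z$. The syndrome and the indicator of $\mathbf X\in\mathcal A$ together take at most $2^{\eta n+1}$ values. Lemma 1 now gives
$$F(V)\le2^{\eta n+1}\,2^N\,2^{-n(1-\rho)(E'-\eta)}\le2\cdot2^{-n(E'-4\eta)}.$$

For each $\mathbf z$, the variable $S$ takes at most $N_S=(2^a+1)^N2^{\eta n}+1$ values. For large $n$,
$$N_S2^t\le2^{n(H_0+E+9\eta)}\le2^{n(H_0+E')}.\tag{3}$$
Lemmas 1 and 6 then give $G_{2^t}(V)\le2^{-nE'}$. By Lemma 5,
$$\mathbb E_h\delta(h)=O(2^{\eta n}2^{-n(E+3\eta)}).$$
Hence $\delta(h)\le2^{-n(E+\eta)}$ for all but an $O(2^{-\eta n})$ fraction of the choices of $h$.

*Secrecy.* Apply Lemma 4(ii) with $\mu=n(H(X|Z)-\eta)$. Its first term is exponentially small by Hoeffding's inequality. By (3), $\mathbb E\zeta\le2^{-\eta n/2}$. So $\sigma\le2^{-\Omega(n)}$ for all but an exponentially small fraction of the public strings. ∎

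**Corollary 1** (capacity). Consider an i.i.d. source. If $X$ is not simulatable, every rate below $R_p$ is achieved in polynomial time, given a fixed public string, with $\epsilon,\sigma,\delta\le2^{-\Omega(n)}$. In particular, $\lim_{E\downarrow0}R_a(E)=R_p$. If $X$ is simulatable, then $R_a(E)=0$ for all $E>0$.

*Proof.* Suppose that $X$ is not simulatable and $R_p>0$. Choose $(U,T)$ nearly attaining $R_p$, with dyadic transition probabilities so that Alice can sample them. Group the samples $g$ at a time, and define a new source by
$$X^*=(X_1,(U_i,T_i)_{i=2}^g),\qquad Y^*=(Y_i)_{i=1}^g,\qquad Z^*=((Z_i)_{i=1}^g,U^*),$$
where $U^*=(U_i)_{i=2}^g$. Giving $U^*$ to Eve can only help her.

The variable $X^*$ is not simulatable. Indeed, the other coordinates are independent of $(Y_1,Z_1)$, so a simulation of $X^*$ would give a simulation of $X_1$ from $Z_1$. For the new source,
$$R_0=H(X|Z)-H(X|Y)+(g-1)\big(I(T;Y|U)-I(T;Z|U)\big).$$
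Take $g$ large and apply Theorem 2 with a small exponent.

The negative part is Maurer's argument [4]. Eve runs Alice's algorithm on simulated samples and obtains $(K',C')$. With probability at least $1-2\epsilon$, Bob would output $K$ on $C$ and $K'$ on $C'$. Then either $C'$ is a successful forgery or $K'=K$. Hence $1-2\epsilon\le\delta+\sigma+2^{-\ell}$. ∎

## VI. Optimality

Throughout this section the source is i.i.d. and $I=I(X;Y|Z)$. Let $J=J(X)$ be the connected component of $X$ in the support graph of $X$ and $(Y,Z)$. This is their Gács–Körner common part [24], and it is constant when $P_{XYZ}$ has full support. Define
$$E_2=\min\{E_{\rm sim},\,I/2\}.$$

### A. An upper bound

A forgery must differ from Alice's message. The next lemma ensures that this happens in the attacks we use.

Call a distribution $Q$ of $(X',X,Y,Z)$ *admissible* if $Q_{X'Y}=P_{XY}$, and $Q(x',x,y,z)>0$ whenever $P(x,y,z)P(x',y,z)>0$. Draw $n$ samples from $Q$. Run Alice's algorithm with independent coins on $\mathbf X$ and $\mathbf X'$, obtaining messages $C,C'$ and the key $K'$ of the second run. Let $\mathcal F$ be the event that $C'\ne C$ and $B(\mathbf Y,C')\ne\perp$. Finally, let $\pi=2^{-\tilde H_\infty(K|\mathbf J)}$, computed for the true source.

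**Lemma 8.** For each admissible $Q$ there is $\kappa>0$ such that every protocol satisfies $Q^n(\mathcal F)\ge1-\epsilon-\pi^\kappa$.

*Proof.* Since $Q_{X'Y}=P_{XY}$, we have $B(\mathbf Y,C')=K'$ with probability at least $1-\epsilon$. If also $K'\ne B(\mathbf Y,C)$, then $\mathcal F$ occurs. So it suffices to show that $Q^n[K'=B(\mathbf Y,C)]\le\pi^\kappa$.

Given $J(X')=j$, the support graph of $X'$ and $(X,Y,Z)$ is connected, by admissibility. Choose $p<2$ for which Lemma 3 holds for every $j$. Condition on the whole sequence $(J(X'_i))_{i\le n}$, and put
$$f_k=\Pr[K'=k\mid\mathbf X'],\qquad g_k=\mathbb E[f_k\mid\mathbf X,\mathbf Y,\mathbf Z].$$
The value $B(\mathbf Y,C)$ is computed from $(\mathbf X,\mathbf Y)$ and independent coins. So it equals $K'$ with conditional probability at most
$$\mathbb E\max_kg_k\le\Big(\sum_k\|g_k\|_2^2\Big)^{1/2}\le\Big(\sum_k(\mathbb Ef_k)^{2/p}\Big)^{1/2}\le\big(\max_k\mathbb Ef_k\big)^{1/p-1/2}.$$
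The middle step uses Lemma 3 and $0\le f_k\le1$. The last step uses $\sum_k\mathbb Ef_k=1$. Average over the conditioning and apply Jensen's inequality, with $\kappa=1/p-1/2$. ∎

We apply the lemma by a change of measure. Consider a tuple of variables containing $(\mathbf Y,C,C')$. Suppose that on a set $\mathcal G$, its distribution under $Q^n$ is pointwise at most $2^\mu$ times its distribution under some attack. Then $Q^n(\mathcal F\cap\mathcal G)\le2^\mu\delta$, and so
$$Q^n(\mathcal G)\le2^\mu\delta+\epsilon+\pi^\kappa.\tag{4}$$

**Theorem 3** (converse). For every i.i.d. source and every $E>0$, if $R_a(E)>H(J|Z)$, then
$$R_a(E)\le I-E\qquad\text{and}\qquad E\le E_2.$$

*Proof.* Take a sequence of protocols as in Definition 2, with rate $R>H(J|Z)$, and let $\eta>0$ be small.

There is a list of at most $2^{n(H(J|Z)+\eta)}$ sequences, determined by $\mathbf Z$, that contains $\mathbf J$ with probability $1-o(1)$. Apply the best rule for guessing $K$ from $\mathbf J$ to every entry. The resulting list of keys contains $K$ with probability at least $\pi-o(1)$. By secrecy, this probability is at most $\sigma+2^{n(H(J|Z)+\eta)-\ell}$. Hence $\pi\to0$.

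Define
$$\Lambda=\log\frac{P(\mathbf X|\mathbf Y,\mathbf Z)}{P(\mathbf X|\mathbf Z)},\qquad\imath=\log\frac{P(C|\mathbf Y,\mathbf Z)}{P(C|\mathbf Z)}.$$
The variable $\Lambda$ is a sum of $n$ i.i.d. terms with mean $I$.

*Step 1: impersonation.* Let $Q=P(x,y,z)P(x'|y,z)$, which is admissible. Under $Q^n$, the tuple $(\mathbf Y,\mathbf Z,C,C')$ has distribution $P(\mathbf y,\mathbf z,c)P(c'|\mathbf y,\mathbf z)$. If Eve draws $C'$ from $P(\cdot|\mathbf z)$, its distribution is $P(\mathbf y,\mathbf z,c)P(c'|\mathbf z)$. Under $Q^n$, the logarithm of their ratio has the same distribution as $\imath$. By (4), for every $\mu$,
$$\Pr[\imath\le\mu]\le2^\mu\delta+\epsilon+\pi^\kappa.\tag{5}$$
In particular, $\imath>n(E-\eta)$ with probability $1-o(1)$.

*Step 2: key length.* The event $P(K|C,\mathbf Z)>2^{1-\ell}$ is at least twice as likely for the real key as for a uniform key. By secrecy, it has probability at most $2\sigma$.

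Fix $(\mathbf y,\mathbf z,c)$ with $\imath>\mu$, and suppose that $k=B(\mathbf y,c)$ is a key with $P(k|c,\mathbf z)\le2^{1-\ell}$. Alice's output depends only on $\mathbf X$ and her coins, so for every $\lambda$,
$$\Pr[K=k,\ C=c,\ \Lambda\le\lambda\mid\mathbf y,\mathbf z]\le2^\lambda P(k,c|\mathbf z)\le2^{\lambda+1-\ell-\mu}P(c|\mathbf y,\mathbf z).$$
Summing over $c$ and averaging over $(\mathbf y,\mathbf z)$ gives
$$\Pr[\imath>\mu]\le\epsilon+2\sigma+\Pr[\Lambda>\lambda]+2^{\lambda+1-\ell-\mu}.\tag{6}$$
With $\mu=n(E-\eta)$ and $\lambda=n(I+\eta)$, inequalities (5) and (6) give $R+E\le I+2\eta$. Let $\eta\to0$.

*Step 3: substitution.* Fix $\gamma\in(0,1)$ and take the admissible distribution
$$Q=P(x,y,z)\big((1-\gamma)\mathbf 1[x'=x]+\gamma P(x'|y,z)\big).$$
Eve draws a sequence from $P(\mathbf x|\mathbf z,c)$ and passes each symbol through the channel
$$W_\gamma(x'|x)=(1-\gamma)\mathbf 1[x'=x]+\gamma/|\mathcal X|.$$
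She runs Alice's algorithm on the result and sends its message.

Compare the tuple $(\mathbf Y,\mathbf Z,C,\mathbf X,\mathbf X',C')$ under $Q^n$ with the same tuple in this attack, where Eve's first sequence takes the place of $\mathbf X$. By Bayes' rule,
$$\log\frac{P(\mathbf X|\mathbf Y,\mathbf Z,C)}{P(\mathbf X|\mathbf Z,C)}=\Lambda-\imath.$$
The log-likelihood ratio of the two distributions is therefore
$$\Lambda-\imath+\sum_{i=1}^n\log\frac{Q(X'_i|X_i,Y_i,Z_i)}{W_\gamma(X'_i|X_i)}.$$
By joint convexity of $D$, each summand has mean at most $\gamma\log|\mathcal X|$. Under $Q^n$, the tuple $(\mathbf X,\mathbf Y,\mathbf Z,C)$ has its true distribution, so Step 1 applies to $\imath$. Thus the log-likelihood ratio is at most $n(I-E+3\eta+\gamma\log|\mathcal X|)$ with probability $1-o(1)$. By (4),
$$E\le I-E+3\eta+\gamma\log|\mathcal X|.$$
Letting $\eta,\gamma\to0$ gives $E\le I/2$.

*Step 4: simulation.* Let $W$ be a channel with positive entries. Eve passes $\mathbf Z$ through $W$ and runs Alice's algorithm on the result. The distribution
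$$Q=P(x,y,z)W(x'|z)\,\frac{P_{XY}(x',y)}{P^W(x',y)}$$
is admissible. The log-likelihood ratio of $Q^n$ to the attack is a sum of $n$ i.i.d. terms with mean $D(P_{XY}\|P^W)$. By (4) and the law of large numbers, $E\le D(P_{XY}\|P^W)$.

Mixing an arbitrary channel with a fraction $\gamma$ of uniform noise increases this divergence by at most $-\log(1-\gamma)$. Hence $E\le E_{\rm sim}$. ∎

### B. The exact trade-off for degraded sources

**Theorem 4** (cost of robustness). Let the source be i.i.d. with $X-Y-Z$ a Markov chain, and define $E_1$ with constant $U$.

(i) For $0<E<E_1$,
$$R_a(E)=\max\{H(J|Z),\ I(X;Y|Z)-E\}.$$

(ii) For $E>E_2$, we have $R_a(E)=H(J|Z)$.

(iii) If $Z$ is independent of $(X,Y)$, or if $E_{\rm sim}\le E_{\rm guess}$, then $E_1=E_2$.

(iv) Suppose that $J$ is constant, and fix $E\in(0,E_1)$ and sufficiently small $\epsilon,\sigma>0$. Uniformly over $\delta\in[2^{-nE},1]$, the largest key length, with no restriction on running time, is
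$$nI(X;Y|Z)-\log(1/\delta)\pm O(\sqrt n).$$

*Proof.* The Markov condition gives $R_0=I$ and $H(J|Y)=H(J|Y,Z)=0$. So both parties know $\mathbf J$. Alice can send a constant message, Bob can reject every other message, and both can hash $\mathbf J$. By the argument of Lemma 4(ii), this achieves every rate below $H(J|Z)$ with $\delta=0$. Parts (i) and (ii) now follow from Theorems 2 and 3.

For (iii), recall that $E_{\rm guess}\le I/2$, which settles the second case. Suppose that $Z$ is independent of $(X,Y)$. Then every $Q$ with $Q_X=P_X$ satisfies
$$D(Q\|P_{XZ})+H_Q(X|Z)=H(X)+D(Q_Z\|P_Z)\ge H(X).$$
Hence $E_{\rm guess}=I/2$ and $E_1=E_2$.

For the lower bound in (iv), fix $E'\in(E,E_1)$ and a large constant $c$. Apply Theorem 1 with
$$\nu=nH(X|Y)+c\sqrt n,\qquad\Gamma=\Gamma_n\cap\{P(\mathbf x|\mathbf y)\ge2^{-\nu}\},$$
$$t=\lceil\nu+\log(1/\delta)+\sqrt n\rceil,\qquad\mu=nH(X|Z)-c\sqrt n,\qquad\ell=\lfloor\mu-t-\sqrt n\rfloor.$$
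Chebyshev's inequality gives the required $\epsilon$ and $\sigma$. Shrinking $\Gamma$ and $\mathcal A$ can only decrease $F$ and $G_M$, so Lemma 6 applies with $E'$. The forgery probability is at most $8\delta2^{-\sqrt n}+O(n^2)2^{-nE'}$, which is at most $\delta$ for large $n$.

For the upper bound we may assume that $2^{-\ell}\le\sigma$, since $I>E$. Because $J$ is constant, $\pi\le\sigma+2^{-\ell}\le2\sigma$. Let $\epsilon$ and $\sigma$ be small enough that $2\epsilon+2\sigma+(2\sigma)^\kappa\le1/4$, with $\kappa$ as in (5). Choose $\lambda=nI+O(\sqrt n)$ with $\Pr[\Lambda>\lambda]\le1/4$, and put $\mu=\log(1/\delta)-2$. Adding (5) and (6) gives $2^{\lambda+1-\ell-\mu}\ge1/4$, that is, $\ell\le\lambda-\log(1/\delta)+5$. ∎

### C. Comparison on a binary source

Let $X$ be a uniform bit. Obtain $Y$ by flipping $X$ with probability $0.1$, and obtain $Z$ by flipping $Y$ with probability $0.15$. Write $h_2$ and $d$ for binary entropy and divergence. Then $J$ is constant, $\Pr[X\ne Z]=0.22$, and $I=h_2(0.22)-h_2(0.1)\approx0.291$.

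Any bit computed from $Z$ differs from $Y$ with probability at least $0.15$. By data processing, $E_{\rm sim}=d(0.1\|0.15)\approx0.0157$, and the identity channel attains this value.

To bound $E_{\rm guess}$, let $\theta=Q(X\ne Z)$. If $\theta\le0.15$, then $D(Q\|P_{XZ})\ge d(0.15\|0.22)>0.022$. Otherwise,
$$D(Q\|P_{XZ})+H_Q(X|Z)\ge-\theta\log0.22-(1-\theta)\log0.78>0.6,$$
while $H_0<0.47$. Hence $E_{\rm guess}>E_{\rm sim}$, and Theorem 4 gives
$$R_a(E)=\begin{cases}I-E,&0<E<E_{\rm sim},\\0,&E>E_{\rm sim}.\end{cases}$$

Here $\tilde H_\infty(X|Z)=-\log0.78<1/2$, so (1) gives no guarantee. Setting samples aside for authentication does give a positive rate. By the change of measure in Step 4, however, each such sample adds at most $E_{\rm sim}$ to the authenticator's exponent, and discarding it loses $I$ key bits. That approach therefore pays at least $I/E_{\rm sim}>18$ key bits per bit of robustness, where the optimal cost is one.

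## VII. Concluding remarks

For a known source, a fixed hash function removes the entropy-rate requirement of [1]. For i.i.d. sources it also allows polynomial-time decoding, and for degraded sources it attains the optimal trade-off at all exponents below $E_1$.

Three questions remain open. We have not determined $R_a(E)$ for general non-degraded sources, or between $E_1$ and $E_2$ when these differ. Our hash functions are good with overwhelming probability, but we have no deterministic way to find them efficiently. Finally, we do not know whether the $O(\sqrt n)$ term in Theorem 4(iv) can be attained with polynomial-time decoding.
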